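# Fairness in Multiuser MIMO Systems with Linear Processing or Few Cancellation Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian multiple-antenna broadcast or multiaccess channel with $a$ users, the standard schemes for reaching the max-min fair rate cancel interference in $a$ or more consecutive stages. This paper studies how much of that rate remains when the stages are few. The channel is fixed and known, Gaussian codebooks are precoded over single channel uses, and time-sharing is allowed under average power constraints. Two cases are treated: (i) linear processing, with no cancellation, and (ii) a small number of stages. In the first case, with $M$ base-station antennas, the worst-case ratio between the optimal and the linear max-min rates is shown to be
$$(1+o(1))\Big(\sqrt{\ln a}+\sqrt{\ln\min\{a,M\}}\Big)^2$$
as $a\to\infty$. For $M\ge a$ this is asymptotically $4\ln a$. In the second case, $O(\varepsilon^{-7}\ln a)$ stages attain a fraction $1-\varepsilon$ of the max-min rate on every channel, and the order $\ln a$ is necessary in the worst case. The guarantees do not depend on the signal-to-noise ratio or on the number of antennas of the users. They extend to every positive rate-vector in the capacity region, with a logarithmic dependence on the ratio of its average entry to its smallest entry.

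## I. Introduction

Users of a multiple-input multiple-output (MIMO) system interfere with each other. Capacity is reached by removing this interference sequentially, through successive decoding in the multiaccess channel (MAC) and dirty-paper coding in the broadcast channel (BC). Each stage waits for the preceding one, so practical systems use few stages or only linear filters. Weak users are the ones who depend most on cancellation. It is therefore important to know how many stages a fair allocation requires.

In [1], Maddah-Ali, Mobasher, and Khandani use the polymatroid structure of these channels to study fairness at two levels of complexity. They find the fairest corner point and the fairest point of the sum-capacity facet; the latter is the lexicographically optimal base of [2]. A corner point uses $a$ stages for $a$ users. An interior point is reached by time-sharing among corner points, or by rate-splitting with up to $2a-1$ stages [3], [4]. In [5], every user is split into layers, and the equal-rate point of a symmetric channel is approached as the number of layers grows.

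The loss caused by avoiding cancellation has mostly been studied for the sum-rate. In [6], the sum-capacity of a BC with $M$ transmit antennas is bounded by $\min\{a,M\}$ times the time-division rate. Linear precoding is known to be asymptotically efficient when there are many independently fading users [7], and for a fixed channel at high signal-to-noise ratio (SNR) [8]. The linear sum-rate is a sum of marginal values of a submodular function, and logarithmic bounds for such sums appear in the pricing problem of [9]. These results do not protect an individual user on an arbitrary channel. For the max-min rate, the only such guarantee that we know of in the literature is the factor $a$ given by time division.

This article determines the worst-case loss asymptotically. Let $\mathbf x$ be a positive rate-vector in the capacity region, and let $\rho$ be the ratio of its average entry to its smallest entry. We show that linear processing attains $\mathbf x$ up to the factor
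$$(1+o(1))\Big(\sqrt{\ln(a\rho)}+\sqrt{\ln\min\{a,M\}}\Big)^2 .$$
This factor is asymptotically exact when $\rho$ is a fixed nonnegative power of $a$, which includes the max-min case $\rho=1$. We also show that $O(\varepsilon^{-7}\ln(a\rho))$ stages attain $(1-\varepsilon)\mathbf x$. Thus, for a fixed percentage of loss in the max-min rate, the $a$ stages of [1] can be replaced by $O(\ln a)$ stages. All statements refer to Gaussian signaling over single channel uses, with time-sharing under average power constraints.

The construction replaces the decoding order by a path along which the powers change at different exponential speeds. At selected points of this path, streams are drawn at random and zero-forced. Points that are far apart are then served simultaneously, at the cost of a few signal dimensions.

Several ingredients are borrowed. The random selection is a determinantal process [10], and its inverse-moment estimate is the one used in volume sampling [11]. Two monotonicity properties that we use are analogues of substitutability and the law of aggregate demand [12]. The rates in the worst-case channel have the form of Vickrey utilities in a position auction [13].

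Section II defines the schemes, and Section III develops the tools. Section IV treats linear processing, and Section V treats schemes with few stages.

*Notation:* Boldface letters denote vectors and matrices, $\dagger$ is the conjugate transpose, and $\preceq$ is the positive semi-definite order. The set of users is $E=\{1,\dots,a\}$, with $a\ge2$. We write $\mathbf x(S)=\sum_{i\in S}x_i$ and $\mu=\min\{a,M\}$. Rates are in nats.

## II. Preliminaries

### A. Channel Models and Capacity Regions

The base station has $M$ antennas, and each user has any finite number of antennas. In the BC, user $i$ receives $\mathbf H_i\mathbf s$ plus noise. In the MAC, the base station receives $\sum_i\mathbf H_i^\dagger\mathbf s_i$ plus noise. The noise is circularly symmetric Gaussian with identity covariance.

For covariance matrices $\mathbf P_i$, let $\mathbf D_i=\mathbf H_i^\dagger\mathbf P_i\mathbf H_i$ and
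$$g(S)=\ln\det\Big(\mathbf I+\sum_{i\in S}\mathbf D_i\Big),\qquad \mathcal B(g,E)=\{\mathbf x\ge0:\ \mathbf x(S)\le g(S)\ \ \forall S\subset E\}.\tag{1}$$
This set is a polymatroid [1], [14]. For any order of the users, the successive increments of $g$ form one of its corner points.

The MAC capacity region is the union of these polymatroids over all covariances that satisfy the individual power limits. The BC capacity region is their union over $\sum_i\operatorname{Tr}\mathbf P_i\le P_T$, where $P_T$ is the total power [15], [16].

The *spread* of a positive vector $\mathbf x$ is $\mathbf x(E)/(a\min_ix_i)$. The *max-min rate* of a region is the largest $\delta$ for which $(\delta,\dots,\delta)$ belongs to it.

### B. Schemes with $L$ Stages

In a MAC slot with $L$ stages, user $i$ superimposes independent circularly symmetric Gaussian codewords with covariances $\mathbf Q_{i1},\dots,\mathbf Q_{iL}$. Stage $L$ is decoded first. The codewords of one stage are decoded in parallel, each treating all other undecoded codewords as noise. Hence
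$$r_i=\sum_{k=1}^L\ln\frac{\det\mathbf K_k}{\det(\mathbf K_k-\mathbf H_i^\dagger\mathbf Q_{ik}\mathbf H_i)},\qquad \mathbf K_k=\mathbf I+\sum_{k'\le k}\sum_j\mathbf H_j^\dagger\mathbf Q_{jk'}\mathbf H_j.\tag{2}$$

In a BC slot, the codewords of stage $k$ have covariances $\mathbf S_{ik}$ and are dirty-paper coded in parallel against the stages below $k$. With $\mathbf S_{\ge k}=\sum_{k'\ge k}\sum_j\mathbf S_{jk'}$,
$$r_i=\sum_{k=1}^L\ln\frac{\det(\mathbf I+\mathbf H_i\mathbf S_{\ge k}\mathbf H_i^\dagger)}{\det(\mathbf I+\mathbf H_i(\mathbf S_{\ge k}-\mathbf S_{ik})\mathbf H_i^\dagger)}.\tag{3}$$

Let $\mathcal R_L$ be the closure of the set of nonnegative vectors dominated by a time average of finitely many such slots, with the power limits imposed on the time average. Thus $\mathcal R_1$ is the region of linear processing. Sending each stage in a separate slot only removes interference, so
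$$\mathcal R_L\subset L\cdot\mathcal R_1.\tag{4}$$

We need the following known form of duality [17], [18].

**Lemma 1.** *The rates of an $L$-stage MAC slot are attained or exceeded by an $L$-stage BC slot with no more total power, and conversely.*

*Proof.* Split each codeword into ordered rank-one streams with unit-norm beams. Apply unit-norm minimum mean-square-error filters, with successive cancellation inside the codeword. By the chain rule, the rate of the codeword is $\sum_s\ln(1+\gamma_s)$, where $\gamma_s$ is the signal-to-interference-plus-noise ratio of stream $s$. Discard the streams with $\gamma_s=0$ and recompute these ratios; they can only increase.

The stream powers $\mathbf q>0$ satisfy $\mathbf A\mathbf q=\mathbf 1$, where the diagonal of $\mathbf A$ holds the direct gains divided by $\gamma_s$, and the other entries are the negatives of the uncancelled cross gains. Hence $\mathbf A$ is a nonsingular M-matrix. The vector $\mathbf q'=(\mathbf A^{\mathsf T})^{-1}\mathbf 1$ is therefore nonnegative, and it has the same sum as $\mathbf q$.

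Now exchange beams and filters, reverse all cancellation orders, and use the powers $\mathbf q'$. This transposes the cross gains and preserves every $\gamma_s$. The chain rule gives the claim. ∎

### C. Reduction to a Weighted Sum-Rate

Fix a positive $\mathbf x\in\mathcal B(g,E)$ with spread at most $\rho$. The region $\mathcal R_L$ is closed, convex, and closed under decreasing coordinates. Hence $\alpha\mathbf x\in\mathcal R_L$ if
$$\sup_{\mathbf r\in\mathcal R_L}\mathbf w\cdot\mathbf r\ge\alpha\,\mathbf w\cdot\mathbf x\quad\text{for every nonzero }\mathbf w\ge0 .$$
We verify this condition with random MAC slots in which the expected transmit covariance of user $i$ is at most $\mathbf P_i$. By Lemma 1, this covers both channels.

Scale $\mathbf w$ so that $\mathbf w\cdot\mathbf x=\min_ix_i$, and fix $\eta\in(0,1)$. Then every $w_i\le1$. The users with $w_i<\eta/(a\rho)$ contribute at most a fraction $\eta$ of $\mathbf w\cdot\mathbf x$. We silence these users and let $E$ denote the rest. At the cost of a factor $1-\eta$, we may therefore assume
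$$\eta/(a\rho)\le w_i\le1\qquad(i\in E).\tag{5}$$

## III. A Power Path and Random Zero-Forcing

### A. A Nearly Optimal Point on the Sum-Capacity Facet

For power scalings $\mathbf p\ge0$, define
$$\mathbf\Sigma(\mathbf p)=\mathbf I+\sum_ip_i\mathbf D_i,\qquad \ell_i(\mathbf p)=p_i\operatorname{Tr}\big(\mathbf\Sigma(\mathbf p)^{-1}\mathbf D_i\big).$$
The number $\ell_i$ is the derivative of $\ln\det\mathbf\Sigma$ with respect to $\ln p_i$. It will serve as the average number of streams of user $i$.

**Lemma 2.**

1. *For $j\ne i$, $\ell_i$ is nonincreasing in $p_j$.*
2. *The sum $\sum_i\ell_i$ is nondecreasing in every $p_j$.*
3. *For $\lambda\ge1$, $\ell_i(\lambda\mathbf p)\ge\ell_i(\mathbf p)$.*

*Proof.* Inversion reverses the order of positive definite matrices, which gives the first claim. The others follow in the same way from $\sum_i\ell_i=M-\operatorname{Tr}\mathbf\Sigma^{-1}$ and $\lambda\mathbf\Sigma(\lambda\mathbf p)^{-1}=(\lambda^{-1}\mathbf I+\sum_jp_j\mathbf D_j)^{-1}$. ∎

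Fix $\beta>1$, and consider the path
$$p_i(t)=e^{-c_it},\qquad c_i=w_i^{-\beta},\qquad t\ge0 .$$
Write $\ell_i(t)=\ell_i(\mathbf p(t))$, and put
$$n(t)=\sum_i\ell_i(t),\qquad R(t)=t\sum_iw_ic_i\ell_i(t),\qquad \Gamma=(a\rho/\eta)^{\beta-1}.$$
By (5),
$$1\le w_ic_i\le\Gamma,\qquad n(t)\le R(t)/t.\tag{6}$$

**Lemma 3.** *Let $T>0$, let $\ln t_0$ be uniform on $[0,T]$, and let $t_j=t_0e^{-jT}$. Then*
$$\mathbb E\Big[T\sum_{j\in\mathbb Z}R(t_j)\Big]=\int_0^\infty R(t)\frac{dt}t\ \ge\ \Big(1-\frac1\beta\Big)\mathbf w\cdot\mathbf x.\tag{7}$$

*Proof.* The equality is a change of variables. The integral equals $\mathbf w\cdot\mathbf y$, where $y_i=c_i\int_0^\infty\ell_i(t)\,dt$.

Fix $u>0$ and let $S=\{i:w_i\ge u\}$. Let $\ell_i^S(t)$ be the value of $\ell_i(t)$ when the users outside $S$ are silent. Integrating the derivative of the log-determinant gives
$$g(S)=\int_0^\infty\sum_{i\in S}c_i\ell_i^S(t)\,dt .$$
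For $i\in S$ we have $c_i\le u^{-\beta}$, and $\ell_i^S\ge\ell_i$ by the first part of Lemma 2. Using its second part,
$$\sum_{i\in S}c_i(\ell_i^S-\ell_i)\le u^{-\beta}\sum_{i\in S}(\ell_i^S-\ell_i)\le u^{-\beta}\sum_{i\notin S}\ell_i .$$
Consequently,
$$\mathbf x(S)\le g(S)\le\sum_{i\in E}y_i\min\{1,(w_i/u)^\beta\}.$$
Integrating over $u>0$ gives $\mathbf w\cdot\mathbf x\le\frac\beta{\beta-1}\,\mathbf w\cdot\mathbf y$. ∎

### B. Random Selection of Streams

A *design* is a finite set of streams, each carrying an independent unit-variance Gaussian symbol. A stream $s$ has an owner, a stage, a transmit beam, a resulting received vector $\mathbf v_s$, and a filter $\mathbf u_s$. For streams in the same stage, we require $\mathbf u_s^\dagger\mathbf v_{s'}=1$ if $s=s'$ and $\mathbf u_s^\dagger\mathbf v_{s'}=0$ otherwise. The residual noise of $s$ is
$$\nu_s=\mathbf u_s^\dagger\Big(\mathbf I+\sum_{s'\text{ in lower stages}}\mathbf v_{s'}\mathbf v_{s'}^\dagger\Big)\mathbf u_s .$$
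A *group* consists of all streams with a given owner and stage.

**Lemma 4.** *Let $\mathbf Z$ be positive definite, let $p_i>0$ and $e_i\ge0$, and put*
$$d_i=p_i\operatorname{Tr}\Big(\Big(\mathbf Z+\sum_jp_j\mathbf D_j\Big)^{-1}\mathbf D_i\Big).$$
*There is a random one-stage design with at most $M$ streams and the following properties. A user with $e_i=0$ has no streams. A user with $e_i>0$ has expected transmit covariance at most $e_ip_i\mathbf P_i$, and its group $C_i$ satisfies*
$$\mathbb E|C_i|=d_i,\qquad \mathbb E\sum_{s\in C_i}\mathbf u_s^\dagger\mathbf Z\mathbf u_s\le d_i/e_i.\tag{8}$$

*Proof.* Write each $\mathbf P_i$ as a sum of matrices $\mathbf b_s\mathbf b_s^\dagger$. For an index $s$ of user $i$, put $\mathbf f_s=\sqrt{p_i}\,\mathbf H_i^\dagger\mathbf b_s$, and discard the indices with $\mathbf f_s=0$. Let $\mathbf A$ have entries $\mathbf f_s^\dagger\mathbf Z^{-1}\mathbf f_{s'}$.

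Choose a set $S$ of indices with probability $\det\mathbf A_S/\det(\mathbf I+\mathbf A)$, where $\mathbf A_S$ is the principal submatrix. These probabilities sum to one. The selected vectors are linearly independent, so $|S|\le M$. The inclusion probabilities are
$$\pi_s=\big(\mathbf A(\mathbf I+\mathbf A)^{-1}\big)_{ss}=\mathbf f_s^\dagger\Big(\mathbf Z+\sum_jp_j\mathbf D_j\Big)^{-1}\mathbf f_s .$$
They sum to $d_i$ over the indices of user $i$.

If $e_i>0$, send each selected stream of user $i$ with the beam $\sqrt{e_ip_i/\pi_s}\,\mathbf b_s$. This gives the stated covariance.

Among the filters that have unit gain on this stream and are orthogonal to the other selected $\mathbf f_{s'}$, choose the one minimizing $\mathbf u^\dagger\mathbf Z\mathbf u$. The minimum is
$$\frac{\pi_s}{e_i}(\mathbf A_S^{-1})_{ss}=\frac{\pi_s}{e_i}\,\frac{\det\mathbf A_{S-\{s\}}}{\det\mathbf A_S}.$$
Multiply by the probability of $S$, and sum over the sets of positive probability that contain $s$. The result is at most $(\pi_s/e_i)\Pr(s\notin S)\le\pi_s/e_i$. Summing over $s$ proves (8). ∎

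### C. Running Several Designs Together

The next lemma is the reason why the results do not deteriorate when the number of antennas is very large.

**Lemma 5.** *Consider a finite sequence of designs, each with at most $L$ stages. Let $k_j$ be the total number of streams in the designs preceding design $j$. There is an $L$-stage MAC slot in which each transmit covariance is at most its sum over the designs, and in which each nonempty group $C$ of design $j$ contributes to its owner a rate of at least*
$$|C|\ln(1+\gamma)+\frac\gamma{1+\gamma}\Big(|C|-\gamma\sum_{s\in C}\nu_s\Big)-4k_j\ln(1+\gamma),\tag{9}$$
*for every $\gamma>0$. Here $\nu_s$ is computed within design $j$.*

*Proof.* Let $\mathbf V$ and $\mathbf U$ have the columns $\mathbf v_s$ and $\mathbf u_s$, $s\in C$, so that $\mathbf U^\dagger\mathbf V=\mathbf I$. Consider the subspace of vectors $\boldsymbol\xi$ such that
$$\mathbf u_{s'}^\dagger\mathbf V\boldsymbol\xi=0\quad\text{and}\quad\mathbf v_{s'}^\dagger\mathbf U\boldsymbol\xi=0$$
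for all streams $s'$ of the preceding designs. Its dimension is at least $|C|-2k_j$. Let the columns of $\mathbf O$ be an orthonormal basis of it.

Replace the symbol vector of the group by $\mathbf O\boldsymbol\xi'$, with $\boldsymbol\xi'$ white, and use the filters $\mathbf U\mathbf O$. Do this for every group. No transmit covariance increases.

The new filters of $C$ null the preceding designs. The later designs are invisible to these filters, by the restriction on their own symbols. Within design $j$, the other groups of the same stage are nulled, and the higher stages have been cancelled. The filter output is therefore $\boldsymbol\xi'$ plus independent Gaussian noise whose covariance has trace at most $\sum_{s\in C}\nu_s$.

The resulting rate is $\sum\ln(1+1/\nu)$, summed over the eigenvalues $\nu$ of that covariance. By convexity,
$$\ln(1+1/\nu)\ge\ln(1+\gamma)+\frac\gamma{1+\gamma}(1-\gamma\nu).$$
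Sum this inequality over the eigenvalues, and use $\gamma/(1+\gamma)\le\ln(1+\gamma)$. This gives (9).

Finally, merge the groups that have the same owner and stage into one codeword. Their symbols are independent, so the rate of that codeword in (2) is at least the sum of their separate rates. ∎

We call the first two terms of (9) the *gain* and the last term the *loss*. An empty group has zero gain and zero loss. For a random group and a fixed $\gamma$,
$$\mathbb E|C|=d,\quad\mathbb E\sum_{s\in C}\nu_s\le d/\gamma\quad\Longrightarrow\quad\mathbb E[\text{gain}]\ge d\ln(1+\gamma).\tag{10}$$

## IV. Fairness with Linear Processing

### A. Achievable Rates

Set
$$A=\ln\frac{a\rho}\eta,\qquad B=\ln\frac{5\mu}\eta,\qquad\beta=1+\sqrt{B/A},\qquad T=B+\sqrt{AB}.$$
Then $e^T=5\mu\Gamma/\eta$. For given weights satisfying (5), the following algorithm constructs a random linear slot.

**Algorithm I**

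1. Choose $t_0$ for which the sum in (7) is at least its mean. Let $t_j=t_0e^{-jT}$ for $|j|\le J$.
2. For each $j$, draw a design by Lemma 4, with $\mathbf Z=\mathbf I$, $\mathbf p=\mathbf p(t_j)$, and $e_i=e^{(1-\eta)c_it_j}-1$.
3. Combine the designs by Lemma 5, in increasing order of $j$.

**Theorem 1.** *Let $\mathbf x$ be a positive vector with spread at most $\rho$ in the capacity region of a Gaussian MIMO-MAC or MIMO-BC. For every $\eta\in(0,1)$,*
$$\frac{(1-\eta)^3}{\big(\sqrt{\ln(a\rho/\eta)}+\sqrt{\ln(5\mu/\eta)}\big)^2}\ \mathbf x\ \in\ \mathcal R_1 .$$

*Proof.* In design $j$, the expected covariance of user $i$ is at most $\mathbf P_i$ times
$$e^{-\eta c_it_j}-e^{-c_it_j}\le p_i(t_{j+1})-p_i(t_j),$$
where we used $e^{-T}\le\eta$. These factors sum to at most one, so the power limits hold.

Here $d_i=\ell_i(t_j)$. Apply (10) with $\gamma=e_i$. The expected weighted gain of design $j$ is at least $(1-\eta)R(t_j)$.

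Each design has at most $\mu$ nonempty groups. By (6), the weighted loss of design $j$ is at most $4(1-\eta)\mu\Gamma t_jk_j$, and
$$\mathbb Ek_j=\sum_{j'<j}n(t_{j'})\le\sum_{j'<j}R(t_{j'})/t_{j'} .$$
The total expected weighted loss is therefore at most
$$(1-\eta)\frac{4\mu\Gamma}{e^T-1}\sum_jR(t_j)\le(1-\eta)\,\eta\sum_jR(t_j).$$

Let $J\to\infty$. By Lemma 3, the supremum of the weighted rate is at least
$$(1-\eta)^2\,\frac{1-1/\beta}{T}\,\mathbf w\cdot\mathbf x=\frac{(1-\eta)^2}{(\sqrt A+\sqrt B)^2}\,\mathbf w\cdot\mathbf x .$$
The reduction of Section II-C accounts for the third factor $1-\eta$. ∎

**Remark.** For the BC, the same asymptotic factor holds when the power is limited to $P_T$ in every slot. To see this, keep $t_0$ random. The expected fraction of the power used is then at most
$$\frac1T\int_0^\infty(e^{-\eta t}-e^{-t})\frac{dt}t=\frac{\ln(1/\eta)}T .$$
Scaling a linear slot of power $Q>P_T$ down to $P_T$ retains at least a fraction $P_T/Q$ of each rate. A slot of power $Q$ therefore has weighted rate at most $1+Q/P_T$ times the best weighted rate at power $P_T$. Taking expectations shows that the additional factor is at most $1+\ln(1/\eta)/T$. For $\eta=1/\ln a$, this tends to one.

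### B. The Worst-Case Channel

Let $\mathcal G(a,M,\rho)$ be the smallest number such that $\mathbf x/\mathcal G\in\mathcal R_1$ for every channel with $a$ users and $M$ base-station antennas, and for every positive $\mathbf x$ of spread at most $\rho$ in its capacity region. In particular, $\mathcal G(a,M,1)$ is the worst-case ratio between the optimal and the linear max-min rates.

The lower bound rests on the following inequality.

**Lemma 6.** *For a finite set of distinct positive numbers, let $N(\tau)$ count those that are at least $\tau$, and let $W(\tau)$ be the sum of their reciprocals. If $0<\tau'<\tau''$ and $N>0$ on $(\tau',\tau'')$, then for every $\theta\in[0,1]$,*
$$\int_{\tau'}^{\tau''}\frac{W}{N}\,d\tau\le\theta^2\ln\frac{\tau''}{\tau'}+(1-\theta)^2\ln\frac{N(\tau'+)}{N(\tau''-)}+1 .$$

*Proof.* Let $z=\tau W/N\in(0,1]$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(z)=\max\{0,1-\theta^2/z\}$. Then $0\le\Phi\le1$, and
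$$z-\theta^2\le z\Phi'(z),\qquad(1-z)\Phi'(z)\le(1-\theta)^2 .$$
The second inequality follows from $z+\theta^2/z\ge2\theta$.

Between the given numbers, $dz=z\,d\tau/\tau$. Hence $d\Phi\ge(z-\theta^2)\,d\tau/\tau$.

At one of the given numbers, $N$ and $\tau W$ both drop by one. Interpolate this drop continuously. Then $N(1-z)$ stays constant, so $dz=(1-z)\,dN/N$. The decrease of $\Phi$ is thus at most $(1-\theta)^2$ times the decrease of $\ln N$. Adding all the changes of $\Phi$ proves the lemma. ∎

**Theorem 2.** *Fix $\kappa\ge1$ and let $\rho=a^{\kappa-1}$. For both the MAC and the BC, as $a\to\infty$ and uniformly in $M$,*
$$\mathcal G(a,M,\rho)=(1+o(1))\Big(\sqrt{\ln(a\rho)}+\sqrt{\ln\min\{a,M\}}\Big)^2 .$$
*The lower bound holds with single-antenna users.*

*Proof.* The upper bound is Theorem 1 with $\eta=1/\ln a$. For the lower bound, pass to a subsequence on which $\ln\mu/\ln a\to m_0\in[0,1]$. We must show that
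$$\liminf\ \mathcal G/\ln a\ge(\sqrt\kappa+\sqrt{m_0})^2 .$$

**Case 1: $m_0>0$.** Fix $0<m<m_0/\kappa$ and $\Omega>1$. For $\tau>0$ and integers $k\ge1$, let
$$\varphi(\tau,k)=\begin{cases}1/\max\{k,\ \tau^m/\Omega\},&k\le\tau^m,\\0,&k>\tau^m.\end{cases}$$
Label the users $i=i_0+1,\dots,i_0+a$, where the constant $i_0$ is chosen below, and put $\tau_i=i^\kappa$. For large $a$, we have $\tau_i^m\le M$ for all users.

*The channel.* The MAC channel vector $\mathbf h_i$ has the entries
$$C_{ki}\exp\Big(\frac\Lambda2\int_0^{\tau_i}\varphi(\tau,k)\,d\tau\Big),\qquad k=1,\dots,M,$$
where the $C_{ki}$ are fixed algebraically independent real numbers. Each user has power limit $1/a$, and $P_T=1$ in the BC. We first let $\Lambda\to\infty$ with everything else fixed; the $O(1)$ terms refer to this limit.

For a set $S$ of users, let $N_S$ and $W_S$ be the functions of Lemma 6 for $\{\tau_i:i\in S\}$, and define
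$$V(S)=\int_0^\infty\sum_{k\le N_S(\tau)}\varphi(\tau,k)\,d\tau .$$
Suppose $|S|\le M$. Since $\varphi$ is nonincreasing in $k$, $V(S)$ is the largest value of $\sum_{i\in S}\int_0^{\tau_i}\varphi(\tau,k(i))\,d\tau$ over assignments of distinct antennas $k(i)$. The maximum is attained by assigning antennas $1,2,\dots$ in decreasing order of $i$.

Algebraic independence prevents cancellation of the leading terms in any minor. The Cauchy–Binet formula therefore gives, for any set $U$ of users and uniformly in the powers $q_i\ge0$,
$$\det\Big(\mathbf I+\sum_{i\in U}q_i\mathbf h_i\mathbf h_i^\dagger\Big)=\sum_{S\subset U,\ |S|\le M}e^{\Lambda V(S)+O(1)}\prod_{i\in S}q_i.\tag{11}$$
The function $V$ is increasing, and $V(U)$ depends only on the $M$ largest members of $U$. With $q_i=1/a$, it follows that $g(U)=\Lambda V(U)+O(1)$.

*A point in the capacity region.* Consider the corner point for the increasing order of the users. Its $i$th coordinate is at least
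$$\Lambda\sum_{k=1}^{i}\int_{(i-k)^\kappa}^{(i-k+1)^\kappa}\varphi(\tau,k)\,d\tau-O(1).$$
Only the terms with $k\le i^{\kappa m}=o(i)$ are nonzero. In these terms $\tau\sim\tau_i$, and the interval has length asymptotic to $\kappa i^{\kappa-1}$. Also, $\sum_k\varphi(\tau,k)\to1+\ln\Omega$ as $\tau\to\infty$. The displayed sum is therefore asymptotic to $\kappa i^{\kappa-1}(1+\ln\Omega)$ as $i\to\infty$.

Choose $i_0=i_0(\kappa,m,\Omega)$ so that the sum exceeds $\kappa i^{\kappa-1}\ln\Omega$ for all $i>i_0$. For large $\Lambda$, the vector
$$x_i=\Lambda\kappa i^{\kappa-1}\ln\Omega$$
is then in the capacity region. Its spread is at most $a^{\kappa-1}$, and
$$\sum_i\frac{x_i}{\tau_i}=\Lambda\kappa\ln\Omega\sum_{i=i_0+1}^{i_0+a}\frac1i.\tag{12}$$

*The linear rates.* Consider a linear MAC slot with all $q_i\le1$. Let $S$ index the largest term of (11) when $U$ contains all users. For $i\notin S$ we have $r_i=O(1)$. For $i\in S$, comparison with the term of $S-\{i\}$ gives
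$$r_i\le\Lambda\big(V(S)-V(S-\{i\})\big)+O(1)=\Lambda\int_0^{\tau_i}\varphi(\tau,N_S(\tau))\,d\tau+O(1).$$
Hence
$$\sum_i\frac{r_i}{\tau_i}\le\Lambda\int_{N_S>0}W_S(\tau)\,\varphi(\tau,N_S(\tau))\,d\tau+O(1).\tag{13}$$

We may assume that $S$ is nonempty. Define
$$\tau'=\inf\{\tau:N_S(\tau)\le\tau^m\},\qquad\tau''=\inf\{\tau:N_S(\tau)\le\tau^m/\Omega\},$$
so that $0<\tau'\le\tau''$. The integral in (13) splits into three parts.

- Below $\tau'$, the integrand is zero.
- Above $\tau''$, we have $W_S\le N_S/\tau\le(\tau'')^m/(\Omega\tau)$ and $\varphi\le\Omega/\tau^m$. This part is at most $1/m$.
- Between $\tau'$ and $\tau''$, we have $\varphi=1/N_S$. If this interval is nonempty, then
$$\ln\frac{N_S(\tau'+)}{N_S(\tau''-)}+m\ln\frac{\tau''}{\tau'}\le\ln\Omega .$$
By Lemma 6 with $\theta=\sqrt m/(1+\sqrt m)$, this part is at most $(1+\sqrt m)^{-2}\ln\Omega+1$.

Therefore,
$$\sum_i\frac{r_i}{\tau_i}\le\Lambda\Big(\frac{\ln\Omega}{(1+\sqrt m)^2}+1+\frac1m\Big)+O(1).\tag{14}$$

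In a slot with larger powers, divide all powers by $\lambda=\max\{1,\sum_iq_i\}$. Each rate decreases by at most $\ln\lambda\le\sum_iq_i$, whose time average is at most one. Thus (14) holds throughout $\mathcal R_1$. The argument uses only the total power, so by Lemma 1 it also applies to the BC.

Compare (12) with (14), and let $\Lambda\to\infty$ and then $a\to\infty$. We obtain
$$\liminf\frac{\mathcal G}{\ln a}\ge\frac{\kappa\ln\Omega}{(1+\sqrt m)^{-2}\ln\Omega+1+1/m}.$$
Letting $\Omega\to\infty$ and then $m\uparrow m_0/\kappa$ gives the required bound.

**Case 2: $m_0=0$.** Use only one antenna, with $\varphi(\tau,1)=1$ and $\varphi(\tau,k)=0$ for $k>1$. Then $V(S)=\max_{i\in S}\tau_i$. For any fixed $\omega\in(0,1)$ and large $i_0$ and $\Lambda$, the same corner point dominates $x_i=\Lambda\omega\kappa i^{\kappa-1}$.

The largest term of (11) now contains at most one user. Hence $\sum_ir_i/\tau_i\le\Lambda+O(1)$ on $\mathcal R_1$. It follows that $\liminf\mathcal G/\ln a\ge\omega\kappa$, and we let $\omega\uparrow1$. ∎

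## V. Fairness with Few Cancellation Stages

We now recover almost all of the rate by sampling the power path more finely. Fix $\eta\le1/8$ with $1/\eta$ an integer. Set $\beta=1/\eta$ and $T=\eta$, and define
$$F=\lceil\eta^{-3}\ln(1/\eta)\rceil,\qquad G=\Big\lceil\eta^{-1}\ln\frac{8a\Gamma(F+1)}{\eta^4}\Big\rceil .$$

**Algorithm II**

1. Choose $t_0$ for which the sum in (7) is at least its mean. Let $t_j=t_0e^{-j\eta}$, and carry out Steps 2 and 3 for $|j|\le J$.
2. Put $\Delta_i=c_i(t_j-t_{j+1})$ and
$$p_i^{(k)}=p_i(t_j)\exp\big(\min\{k\eta^2,\Delta_i\}\big)\quad(0\le k\le F),\qquad p_i^{(F+1)}=p_i(t_{j+1}).$$
3. Form *block* $j$, consisting of the stages $k=0,\dots,F$. Draw each stage independently by Lemma 4, with
$$\mathbf p=\mathbf p^{(k)},\qquad e_i=p_i^{(k+1)}/p_i^{(k)}-1,\qquad\mathbf Z=\lambda_k\mathbf\Sigma(\mathbf p^{(k)}).$$
Here $\lambda_k=1/\eta$ for $k<F$, and $\lambda_F=\eta$.
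4. Divide the indices $j$ into runs of $G$ consecutive integers, and delete every $(1/\eta)$th run. Choose the offset so that the deleted indices carry at most a fraction $\eta$ of $\sum_{|j|\le J}R(t_j)$.
5. Stack each maximal sequence of surviving blocks into one design, with stages numbered in increasing order of $(j,k)$. Combine these designs by Lemma 5, in increasing order of $j$.

**Theorem 3.** *The following statements hold for both the Gaussian MIMO-MAC and the Gaussian MIMO-BC.*

*(I) There is an absolute constant $c$ with the following property. If $\mathbf x$ is a positive vector in the capacity region with spread at most $\rho$, and $\varepsilon\in(0,1)$, then $(1-\varepsilon)\mathbf x\in\mathcal R_L$ for some*
$$L\le c\,\varepsilon^{-7}\ln(a\rho).$$

*(II) For fixed $\varepsilon\in(0,1)$ and $a\to\infty$, there are channels with $M$ base-station antennas on which a fraction $1-\varepsilon$ of the max-min rate requires*
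$$L\ge(1-\varepsilon-o(1))\Big(\sqrt{\ln a}+\sqrt{\ln\min\{a,M\}}\Big)^2 .$$

*Proof.* **Part (I).** The expected covariance factors $p_i^{(k+1)}-p_i^{(k)}$ telescope over the stages and blocks. Hence the power limits hold.

For the same reason, at stage $k$ of block $j$, the expected covariance of the noise plus the lower stages of the same design is at most $\mathbf\Sigma(\mathbf p^{(k)})=\mathbf Z/\lambda_k$. These lower stages are independent of the current filters. Thus (8) shows that (10) applies with $\gamma=\lambda_ke_i$.

Since $\lambda_k\mathbf\Sigma\preceq\mathbf Z+\mathbf\Sigma-\mathbf I\preceq(1+\lambda_k)\mathbf\Sigma$, we also have
$$\frac{\ell_i(\mathbf p^{(k)})}{1+\lambda_k}\le d_i\le\frac{\ell_i(\mathbf p^{(k)})}{\lambda_k}.\tag{15}$$

*The gain.* Suppose that $e_i>0$. Then $\mathbf p^{(k)}\le e^{k\eta^2}\mathbf p(t_j)$, with equality in coordinate $i$. The first and third parts of Lemma 2 give $\ell_i(\mathbf p^{(k)})\ge\ell_i(t_j)$.

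Write $\delta_k=\ln(1+e_i)$ for stage $k$, so that $\sum_k\delta_k=\Delta_i$. For $k<F$ we have $\delta_k\le\eta^2$, and the expected gain of user $i$ is at least
$$\frac{\eta\,\ell_i(t_j)}{1+\eta}\ln\Big(1+\frac{\delta_k}\eta\Big)\ge(1-2\eta)\,\ell_i(t_j)\,\delta_k .$$
If $\delta_F>0$, then $\Delta_i>F\eta^2\ge\eta^{-1}\ln(1/\eta)$. The expected gain in the last stage is then at least
$$\frac{\ell_i(t_j)}{1+\eta}\ln\big(1+\eta(e^{\delta_F}-1)\big)\ge\ell_i(t_j)\big((1-\eta)\delta_F-\eta\Delta_i\big).$$

Altogether, user $i$ gains at least $(1-3\eta)\ell_i(t_j)\Delta_i$ in block $j$. The expected weighted gain of the block is at least $(1-3\eta)(1-e^{-\eta})R(t_j)$. After Step 4, the total is at least
$$(1-5\eta)\,\eta\sum_{|j|\le J}R(t_j).\tag{16}$$

*The loss.* By (15) and the second part of Lemma 2, block $j'$ has at most $(F+1)\,n(t_{j'+1})/\eta$ streams in expectation. If it belongs to a design preceding that of block $j$, then $j'+1\le j-G$. By (6), the expected number of streams in the preceding designs is at most
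$$\frac{F+1}\eta\sum_{-J\le l\le j-G}\frac{R(t_l)}{t_l}.$$

Bernoulli's inequality gives $\ln(1+\lambda_ke_i)\le\delta_k/\eta$. Hence, in block $j$,
$$\sum_iw_i\sum_k\ln(1+\lambda_ke_i)\le\sum_i\frac{w_i\Delta_i}\eta\le a\Gamma t_j .$$
The total expected weighted loss is therefore at most
$$\frac{4a\Gamma(F+1)}\eta\cdot\frac{e^{-G\eta}}{1-e^{-\eta}}\sum_{|j|\le J}R(t_j)\le\eta^2\sum_{|j|\le J}R(t_j).\tag{17}$$

Subtract (17) from (16) and let $J\to\infty$. Lemma 3 and the reduction of Section II-C each cost a factor $1-\eta$. Thus $(1-8\eta)\mathbf x\in\mathcal R_L$, where $L=(F+1)G/\eta$.

Since $\ln\Gamma\le\eta^{-1}\ln(a\rho/\eta)$,
$$L=O\big(\eta^{-6}\ln(1/\eta)\ln(a\rho/\eta)\big)=O\big(\eta^{-7}\ln(a\rho)\big).$$
Taking $\eta=1/\lceil8/\varepsilon\rceil$ proves Part (I).

**Part (II).** This follows from (4) and Theorem 2 with $\kappa=1$. ∎

**Remark.** Theorem 1 and Theorem 3(I) apply to the fair point $\mathbf x^*$ of [1] on the sum-capacity facet. If there are $a$ active users, the sum-capacity is $r_{\mathrm{SC}}$, and the smallest entry of $\mathbf x^*$ is $\delta>0$, then $\rho=r_{\mathrm{SC}}/(a\delta)$. Hence $O(\varepsilon^{-7}\ln(r_{\mathrm{SC}}/\delta))$ stages give every active user a fraction $1-\varepsilon$ of its fair rate.

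## VI. Conclusion

We studied how much interference cancellation is needed for fairness in Gaussian MIMO multiaccess and broadcast channels, with time-sharing under average power constraints. Without cancellation, the worst-case loss in the max-min rate is asymptotically the factor $(\sqrt{\ln a}+\sqrt{\ln\min\{a,M\}})^2$. For any fixed fractional loss, the worst-case number of stages is $\Theta(\ln a)$, whatever the numbers of antennas.

The exponent of $\varepsilon$ in Theorem 3 has not been optimized, and no claim is made about the cost of computing the time-sharing coefficients. The lower bounds concern the schemes of Section II-B. They do not address non-Gaussian or improper signaling, or precoding across several channel uses.

## References

[1] M. A. Maddah-Ali, A. Mobasher, and A. K. Khandani, "Fairness in multiuser systems with polymatroid capacity region," arXiv:cs/0606099, 2006.

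[2] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[3] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] A. J. Grant, B. Rimoldi, R. L. Urbanke, and P. A. Whiting, "Rate-splitting multiple access for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[5] J. Cao and E. M. Yeh, "Asymptotically optimal multiple-access communication via distributed rate splitting," arXiv:cs/0605041, 2006.

[6] N. Jindal and A. Goldsmith, "Dirty-paper coding versus TDMA for MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] M. Sharif and B. Hassibi, "A comparison of time-sharing, DPC, and beamforming for MIMO broadcast channels with many users," *IEEE Trans. Commun.*, vol. 55, 2007.

[8] J. Lee and N. Jindal, "High SNR analysis for MIMO broadcast channels: Dirty paper coding versus linear precoding," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

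[9] M. Babaioff, N. Nisan, and R. Paes Leme, "Price competition in online combinatorial markets," arXiv:1401.1559, 2014.

[10] A. Kulesza and B. Taskar, "Determinantal point processes for machine learning," *Found. Trends Mach. Learn.*, vol. 5, 2012.

[11] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[12] J. W. Hatfield and P. R. Milgrom, "Matching with contracts," *Amer. Econ. Rev.*, vol. 95, 2005.

[13] B. Edelman, M. Ostrovsky, and M. Schwarz, "Internet advertising and the generalized second-price auction," *Amer. Econ. Rev.*, vol. 97, 2007.

[14] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[15] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

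[16] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[18] A. Liu, Y. Liu, H. Xiang, and W. Luo, "MIMO B-MAC interference network optimization under rate constraints by polite water-filling and duality," *IEEE Trans. Signal Process.*, vol. 59, 2011.
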